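# Can Depth Improve the Relevance–Redundancy Law? Sharp Degree Thresholds for Polynomial In-Context Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian in-context linear regression, the risk of one gradient step depends on the correlations in a prompt through only three statistics: redundancy, relevance, and a mediated term. Can a stronger predictor guarantee lower risk from the same three numbers? We answer this for polynomial predictors, with isotropic tasks, positive label noise, and context length $\ell\to\infty$ proportional to the dimension. Over prompts with approximately prescribed statistics, the tuned one-step formula is the minimax risk among **all** polynomials of degree $o(\ell^{1/4})$. The threshold is sharp: linear attention of depth $\frac14\log_3\ell+O(1)$ comes within any fixed tolerance of the Bayes risk, whose worst case is strictly smaller. We then require only that the risk stay bounded on prompts with small redundancy and an independent query. Under this requirement, degree of order $\ell^{n/(4n+2)}$ is necessary and sufficient to beat the best $n$-step gradient method on independent prompts.

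## 1 Introduction

Demonstrations in a prompt may resemble one another, and they may resemble the query. Anonymous (2027) gives an exact account of both effects for a predictor that takes one gradient step. Its risk is a function of redundancy $R$, relevance $Q$, and a mediated term $M$.

One step is a weak algorithm. With two independent demonstrations per dimension and noise variance $0.01$, its limiting risk is $0.346$, whereas the Bayes risk is $0.020$. A few more layers close most of this gap. One might therefore expect them to obey a better law.

> *How much computation does a predictor need before the same three statistics can certify a lower risk?*

We show that no fixed depth of linear attention suffices. Let $\alpha$ be the number of demonstrations per dimension and $\rho>0$ the noise variance. Among polynomial predictors of degree $o(\ell^{1/4})$, the best asymptotic guarantee over prompts with statistics near $(R,Q,M)$ is

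$$
\boxed{\mathcal V_1=1+\rho-\frac{(\alpha+Q)^2}{\alpha^2+\alpha(1+\rho+R+2Q)+(1+\rho)Q+M}.}\tag{1}
$$

This is the large-dimensional one-step risk of Anonymous (2027, Proposition 1).

The obstruction is that redundancy controls only a Frobenius norm. A prompt with little redundancy can still have eigenvalues of order $\sqrt\ell$. A low-degree predictor that tolerates all such outliers must treat moderately sized directions alike, as a single gradient step does.

**Contributions.** In the Gaussian model of Section 3, we prove three results.

1. **A minimax law.** The lower bound (1) holds at every value of the three statistics, for every polynomial of degree $o(\ell^{1/4})$. It needs no assumption on symmetry, width, or weights.
2. **A matching network.** Linear attention with $\frac14\log_3\ell+O(1)$ layers breaks the bound and approaches the unrestricted minimax risk.
3. **The cost of stability.** Suppose the risk need only remain bounded when redundancy is small and the query is independent. The best risk on fully independent prompts is then an explicit staircase in the degree, with jumps at $\ell^{1/6},\ell^{1/5},\ell^{3/14},\ldots$

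Section 2 reviews earlier work and Section 3 fixes the model. Sections 4–6 state the results, which are proved in the appendices.

## 2 Related Work

**ICL theory.** Letey et al. (2026) identified three covariance summaries for one-step prediction on sequentially correlated prompts. Anonymous (2027) obtained the finite-dimensional law for arbitrary kernels. One step is known to be optimal within a single linear-attention layer on independent prompts (Mahankali et al., 2024), while further layers help at finite $\alpha$ (Bordelon et al., 2025).

The closest lower bounds are those of Gatmiry et al. (2024). They show that avoiding constant relative error on all instances of condition number $\kappa$ requires depth $\Omega(\log\kappa)$. They also give Chebyshev constructions and exhibit risk minimisers that blow up under distribution shift. Our bounds identify the exact limiting risk, apply to every polynomial of the stated degree, and leave each token's marginal distribution unchanged.

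The feature updates in our network are of the GD++ type introduced by Von Oswald et al. (2023); see also Giannou et al. (2024). The ridge asymptotics used to evaluate it are a case of Atanasov et al. (2025). We rederive them because our kernels have unbounded norm.

**Low-degree estimation.** We use the framework of Schramm and Wein (2022). In spiked matrix estimation, Montanari and Wein (2022) and Fu et al. (2026) identify the low-degree optimum with the limit of message passing. Here a polynomially growing degree is worth only finitely many iterations. Recursion (5) is the familiar state evolution of optimal first-order methods (Celentano et al., 2020). Averaging to a univariate polynomial and applying Markov's inequality follows the polynomial method (Nisan and Szegedy, 1994; Aaronson and Shi, 2004). Self-avoiding walks are a standard basis in this area (Hopkins and Steurer, 2017).

## 3 Setup

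**Structured prompts.** Let $X\in\mathbb R^{\ell\times d}$ have rows $x_i^\top$, and let $x=x_q$ be the query. The features are centred and jointly Gaussian, with

$$
\mathbb E[x_ix_j^\top]=S_{ij}I_d/d,\qquad S=\begin{pmatrix}K&k\\k^\top&1\end{pmatrix}.
$$

The *kernel* $S$ is positive semidefinite with unit diagonal. Labels are $y_i=x_i^\top w+\epsilon_i$, with $w\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,\rho)$ independent of each other and of the features. Throughout, $\rho>0$ and $\alpha=\ell/d$ are fixed and $\ell\to\infty$. We write $G=XX^\top$.

**Three statistics.** Following Anonymous (2027), put

$$
\mathcal R=\ell^{-1}\|K-I\|_F^2,\qquad \mathcal Q=\|k\|^2,\qquad \mathcal M=k^\top(K-I)k.
$$

Call $(R,Q,M)$ *admissible* if $R,Q\ge0$ and $M=Q(\sigma^2+Q-1)$ for some $\sigma\ge0$. Every kernel has admissible statistics, since $K\succeq kk^\top$. Let $\mathcal K_\delta$ be the set of kernels whose statistics are each within $\delta$ of $(R,Q,M)$.

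**Polynomial predictors.** A predictor $f=f_\ell$ sees $(X,y,x)$ and has risk $\mathcal L_f(S)=\mathbb E(f-y_q)^2$. Its degree is its total degree in these inputs. Its coefficients may depend on all parameters of the problem, but not on $S$.

A linear-attention network embeds tokens affinely, has a linear readout, and uses layers
$$z_j\mapsto z_j+\sum_{h}\sum_i(z_j^\top A_hz_i)B_hz_i.$$
At depth $L$ its degree is at most $3^L$, for any width, number of heads, mask, or positional encoding.

**Lemma 1 (Labels enter linearly).** *If $f$ has degree at most $D$, there is a polynomial vector $\omega(X,x)\in\mathbb R^\ell$ of degree at most $D-1$ such that, for every $S$,*

$$
\mathcal L_f(S)\ge\mathcal L_{\omega^\top y}(S)=\rho+\mathbb E\|x-r\|^2+\rho\,\mathbb E\|\omega\|^2,\qquad r:=X^\top\omega.\tag{2}
$$

*Proof.* Take $\omega=\mathbb E[\nabla_yf\mid X,x]$. Given the features, Gaussian integration by parts shows that $f-\omega^\top y$ is orthogonal to every linear function of $(y,y_q)$. Apply Pythagoras' theorem. □

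## 4 The Minimax Law

**Theorem 1 (One step is minimax).** *Fix an admissible $(R,Q,M)$ and $\delta>0$. Every sequence of polynomial predictors of degree $o(\ell^{1/4})$ satisfies*

$$
\liminf_{\ell\to\infty}\ \sup_{S\in\mathcal K_\delta}\mathcal L_f(S)\ \ge\ \mathcal V_1
=\rho+\left[1+\frac{(\alpha+Q)^2}{\alpha(1+R+\rho)+Q(\sigma^2+\rho)}\right]^{-1}.\tag{3}
$$

By Anonymous (2027, Proposition 1), the predictor $\eta\,x^\top X^\top y$, with $\eta$ tuned to $(R,Q,M)$, has risk $\mathcal V_1+O(\delta)+o(1)$ throughout $\mathcal K_\delta$. Thus (3) is attained as $\delta\downarrow0$.

**Corollary 1 (No better law).** *Suppose $f$ has degree $o(\ell^{1/4})$ and $\mathcal L_f\le\Phi(\mathcal R,\mathcal Q,\mathcal M)+o(1)$, uniformly over kernels with bounded statistics. If $\Phi$ is continuous, then $\Phi\ge\mathcal V_1$ at every admissible triple.*

**Reading the proof.** The hard kernels carry their redundancy in random rank-one spikes with heavy-tailed sizes. We add one more spike, of size $t$, and measure the predictor's average response to it. Whatever the architecture, this response is a univariate polynomial in $t$. Bounded risk controls its weighted norm, and the next lemma then makes it rigid.

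**Lemma 2 (Rigidity).** *Fix $j\ge1$. Let $\deg p\le D$, where $D\ge1$ and $T/D^2\to\infty$, and suppose $\int_1^Tp(z)^2z^{-2j}dz\le1$. Write $p=p_0+z^jp_1$ with $\deg p_0<j$. Then the coefficients of $p_0$ are $O(1)$, and $\max_{[1,T]}|p_1|=O(D/\sqrt T)$.*

*Proof.* Let $A$ be the largest absolute coefficient of $p_0$. The triangle inequality gives $\|p_1\|_{L^2[1,T]}\le1+CA$. Expansion in Legendre polynomials gives

$$
\max_{[1,T]}|p_1|\le\frac{D+1}{\sqrt{T-1}}\,(1+CA).
$$

Equivalence of norms for polynomials of degree below $j$ on $[1,2]$ gives $A\le C(1+\max_{[1,T]}|p_1|)$. Since $D/\sqrt T\to0$, these inequalities imply both claims. □

## 5 Crossing the Threshold

For every $S$, the Bayes predictor is ridge regression, $x^\top X^\top(G+\rho I)^{-1}y$. Denote its risk by $\mathcal L_{\rm B}(S)$.

**Theorem 2 (Matching depth).**

*(i) For every $B,\varepsilon>0$ there is a constant $C$ with the following property. For large $\ell$, some single-head linear-attention network of width $d+2$ and depth at most $\frac14\log_3\ell+C$ has risk at most $\mathcal L_{\rm B}(S)+\varepsilon$ on all kernels with $\mathcal R,\mathcal Q\le B$.*

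*(ii) For an admissible triple, let $s\in(0,1)$ solve $1/s=1+\alpha/((1+R)s+\rho)$. Then*

$$
\lim_{\delta\downarrow0}\limsup_{\ell\to\infty}\sup_{\mathcal K_\delta}\mathcal L_{\rm B}
=\mathcal V_\infty:=\rho+\left[1+\frac{\alpha}{(1+R)s+\rho}+\frac{Q}{\sigma^2s+\rho}\right]^{-1}<\mathcal V_1.\tag{4}
$$

The entire benefit of depth therefore arrives in a window of bounded width. As $\delta\downarrow0$, the limiting minimax risk at depth $L\ge1$ is $\mathcal V_1$ if $L-\frac14\log_3\ell\to-\infty$. It is $\mathcal V_\infty$ if this difference tends to $+\infty$.

## 6 Training at Independence

Anonymous (2027) trains on independent prompts and deploys on structured ones. In that protocol we might accept a poor risk at deployment, provided it stays bounded. Let

$$\mathcal I_\delta=\{S:k=0,\ \mathcal R\le\delta\}.$$

Call $f$ *$\delta$-stable* if $\sup_{\mathcal I_\delta}\mathcal L_f=O(1)$. Define

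$$
s_0=1,\qquad s_{n+1}=\frac{s_n+\rho}{s_n+\rho+\alpha}.\tag{5}
$$

This sequence is strictly decreasing. At independence, $\rho+s_n$ is the best limiting risk of an $n$-step gradient method, meaning a predictor $x^\top X^\top p(G)y$ with $\deg p<n$ (Appendix D).

**Theorem 3 (Stability staircase).** *Fix $n\ge1$ and $\delta>0$, and put $\theta_n=n/(4n+2)$.*

*(i) Every $\delta$-stable polynomial predictor of degree $o(\ell^{\theta_n})$ has $\liminf\mathcal L_f(I)\ge\rho+s_n$.*

*(ii) Some $\delta$-stable polynomial predictor of degree $O(\ell^{\theta_n})$ has $\mathcal L_f(I)\to\rho+s_{n+1}$.*

For $\alpha=2$ and $\rho=0.01$, the staircase begins as follows.

| Degree $O(\ell^\theta)$ | Best stable risk at independence |
|---|---|
| $0\le\theta<1/6$ | 0.346 |
| $1/6\le\theta<1/5$ | 0.157 |
| $1/5\le\theta<3/14$ | 0.083 |
| $3/14\le\theta<2/9$ | 0.050 |

Applying part (i) with $n=1$ along subsequences gives the following.

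**Corollary 2 (Improvement forces instability).** *Suppose $f$ has degree $o(\ell^{1/6})$, as any fixed-depth linear-attention network does. If $\limsup\mathcal L_f(I)<\rho+s_1$, then $\sup_{\mathcal I_\delta}\mathcal L_f\to\infty$ for every $\delta>0$.*

## 7 Discussion

The relevance–redundancy law was derived for one simple architecture. With its step tuned, it is also the best guarantee those statistics allow for any polynomial of degree $o(\ell^{1/4})$. A better guarantee requires more information about the prompt, a higher degree, or a non-polynomial operation.

**Scope.** The results are asymptotic, and $\frac14\log_3\ell$ is small at practical context lengths. They concern what a predictor can represent, rather than what training finds. The lower bounds do not cover softmax or normalisation layers. The hard kernels have vanishing pairwise correlations but are dense and signed, so the bounds do not assert hardness for sparse graph kernels.

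## A Hard Prompts and Spike Responses

This appendix serves both lower bounds. Assume $R,\sigma>0$, that $f$ has degree at most $D\ge1$, and that its risk is bounded on $\mathcal K_\delta$. When $Q=0$ and $R\le\delta/2$, a bound on $\mathcal I_\delta$ suffices. Constants do not depend on $\ell$, and all estimates are uniform as $R\downarrow0$.

Take parameters with

$$
\tau\to\infty,\quad \tau\le\ell^{1/6},\quad \ell^{0.4}\le\Lambda=o(\sqrt\ell),\quad \tau D^2=o(\Lambda),\qquad \Lambda_0:=(\ell\tau)^{1/3}.\tag{6}
$$

### A.1 The prior

Draw $u\sim\mathcal N(0,I_\ell/\ell)$. Independently, draw spike sizes $t_a$ from the Poisson process with intensity

$$m(dt)=R\ell\tau\,t^{-4}dt\quad\text{on }[\tau,\Lambda_0].$$

Give each spike an independent uniform direction $\xi_a\in\{\pm\ell^{-1/2}\}^\ell$, and collect these as the columns of $\Xi$. Write $\operatorname{off}(A)$ for $A$ with its diagonal set to zero. With $\mu=\sigma^2+Q-1$, define

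$$
k=\sqrt Q\,u,\qquad K=I+\operatorname{off}\Big(\mu uu^\top+\sum_at_a\xi_a\xi_a^\top\Big).
$$

Let $S_t$ be the matrix obtained by adding one independent spike, with direction $\xi$ and deterministic size $t$.

Call a configuration *good* if each of

$$
\big|\|u\|^2-1\big|,\quad \max_iu_i^2,\quad \frac1\ell\sum_a(1+t_a),\quad
\Big|\frac1\ell\sum_at_a^2-R\Big|,\quad \sum_at_a(\xi_a^\top u)^2,\quad \|\Xi^\top\Xi-I\|
$$

is at most $\varepsilon_\ell$. Call an event *rare* if its probability is at most $\exp(-D\ell^{0.01})$ for large $\ell$.

**Lemma 3.** *For some $\varepsilon_\ell\to0$, failure to be good is rare, with or without an added spike of size $t\le\Lambda$. Good configurations give kernels $S\succeq cI$ with statistics $(R,Q,M)+o(1)$. Moreover, in operator norm,*

$$
\Sigma:=K-kk^\top-\sum_at_a\xi_a\xi_a^\top=I+(\sigma^2-1)uu^\top+o(1).\tag{7}
$$

*Proof.* First fix a tolerance $\varepsilon$. For $j=0,1,2$, the sums $\sum_at_a^j$ have means $O(\ell/\tau^2)$, $O(\ell/\tau)$, and $(R+o(1))\ell$. Their jumps are at most $\Lambda_0^2$, and their variances are at most $R\ell\Lambda_0^2$. Bernstein's inequality bounds the probability of a deviation $\varepsilon\ell$ by $2e^{-c_\varepsilon\ell/\Lambda_0^2}$. By (6), $\ell/\Lambda_0^2\ge D\ell^{1/18}$. The added spike changes each sum by $o(\ell)$.

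The two conditions on $u$ fail with probability $e^{-c_\varepsilon\ell}$. Given sufficiently few spikes, so does the condition on $\Xi$, by the singular-value bound for matrices with independent sub-Gaussian entries (Vershynin, 2018, Theorem 4.6.1).

Given $\|u\|\le2$, the variables $\ell(\xi_a^\top u)^2$ are independent with bounded sub-exponential norms. Since $\max t_a\le\sqrt\ell$, Bernstein's inequality handles the remaining condition with failure probability $e^{-c_\varepsilon\sqrt\ell}$, once $\sum t_a/\ell$ is small. Now let $\varepsilon$ decrease sufficiently slowly.

The error in (7) is $-\mu\operatorname{diag}(u_i^2)-\ell^{-1}\sum t_aI$. This proves (7), and hence $S\succeq cI$. Finally, $\|k\|^2=Q+o(1)$, $k^\top(K-I)k=Q\mu+o(1)$, and

$$
\Big\|\operatorname{off}\sum_at_a\xi_a\xi_a^\top\Big\|_F^2=(1+o(1))\sum_at_a^2-\frac1\ell\Big(\sum_at_a\Big)^2=(R+o(1))\ell.
$$

The term $\operatorname{off}(\mu uu^\top)$ has bounded Frobenius norm and does not affect the limiting redundancy. □

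On a good configuration, realise the features as

$$
X=Y+\sum_a\sqrt{t_a}\,\xi_av_a^\top,\qquad Y=kx^\top+\Sigma^{1/2}W.\tag{8}
$$

Here all entries of $x$, $W$, and $V=(v_a)$ are independent $\mathcal N(0,1/d)$. Outside a rare event, $\|Y\|\le C$ and $\|V^\top V-I\|=o(1)$.

In Appendices A and B, $\mathbb E$ averages over configurations and features with the indicator of goodness inserted. The symbol $\mathbb E_t$ does the same with the added spike $(t,\xi,v)$. Plain $E$ averages over the unrestricted prior and $\xi$.

### A.2 Polynomial expectations

For a polynomial $F$ of the features, its Gaussian expectation $\langle F\rangle_S$ is a polynomial in $S$ of degree at most $\frac12\deg F$. We use this polynomial to define $\langle F\rangle_S$ for all symmetric $S$.

Let $\partial_{ib}$ differentiate coordinate $b$ of $x_i$, and put

$$\partial_j^x=\sum_bx_b\partial_{jb},\qquad \mathcal D_{ij}=d^{-1}\sum_b\partial_{ib}\partial_{jb},$$

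where $x_b$ is coordinate $b$ of the query. Sums over $i,j$ below run over demonstrations. Gaussian differentiation (Price's identity) and integration by parts give

$$
\frac{\partial\langle F\rangle_S}{\partial S_{ij}}=\langle\mathcal D_{ij}F\rangle_S\quad(i\ne j),\qquad
\langle\partial_i^xF\rangle_S=\Big\langle\mathcal D_{iq}F+\sum_jk_j\mathcal D_{ij}F\Big\rangle_S.\tag{9}
$$

The first identity also holds for $j=q$.

**Rare events are negligible.** By (2), $\langle\|\omega\|^2\rangle_S\le C$ at some good kernel $S\succeq cI$. Expanding in the Hermite basis of that Gaussian shows that the absolute monomial coefficients of $\omega$ sum to at most $\ell^{O(D)}$. Moments of order $O(D)$ of all our Gaussian variables and of the Poisson count are also at most $\ell^{O(D)}$.

Every integrand below therefore has second moment at most $\ell^{O(D)}$. By Cauchy–Schwarz, including or excluding a rare event changes its expectation by less than any power of $1/\ell$. We suppress these errors.

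### A.3 Three response polynomials

Define

$$
\begin{aligned}
\phi(t)&=E\sum_{i,j}\xi_i\xi_j\langle\partial_j^x\omega_i\rangle_{S_t},\\
\chi(t)&=\ell\,E\big[(\xi^\top u)\langle\xi^\top\omega\rangle_{S_t}\big],\\
\psi(t)&=E\Big\langle r^\top x+\frac td\sum_{i,j,b}\xi_i\xi_j\,\partial_{ib}\partial_j^xr_b\Big\rangle_{S_t}.
\end{aligned}
$$

Each has degree at most $D$ in $t$.

**Lemma 4 (Response bound).**

$$
R\int_1^{\Lambda/\tau}\Big[\phi(\tau z)^2+\frac{\chi(\tau z)^2}{\tau}+\frac{\psi(\tau z)^2}{\tau^2}\Big]z^{-4}dz\le C.\tag{10}
$$

*Proof.* Put $\beta_a=\sqrt{t_a}\,\xi_a^\top\omega$, so that $r=Y^\top\omega+V\beta$. Outside a rare event,

$$\sum_a\big[\beta_a^2+(v_a^\top r)^2\big]\le C(\|r\|^2+\|\omega\|^2).$$

The right side has bounded expectation by (2). Let $\beta_*$ belong to the added spike, and set $b(t)=\mathbb E_t[\beta_*^2+(v^\top r)^2]$. Then $b(t)\le C$ for $t\le\Lambda$.

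Mecke's formula states that a Poisson process $\mathcal P$ with intensity $m$ satisfies
$$E\sum_{a\in\mathcal P}F(a,\mathcal P)=\int EF(a,\mathcal P\cup\{a\})\,m(da)$$
(Last and Penrose, 2017, Theorem 4.1). Applied to the marked spikes, it gives $\int b\,dm\le C$. Since $\Lambda_0^3=\ell\tau$, the two bounds on $b$ combine to give

$$R\ell\tau\int_\tau^\Lambda b(t)t^{-4}dt\le C.$$

The definition of $\chi$ and integration by parts in $v$ give

$$
t\phi(t)=d\,\mathbb E_t[\beta_*v^\top x],\qquad
\sqrt t\,\chi(t)=\ell\,\mathbb E_t[\beta_*\xi^\top u],\qquad
\psi(t)=d\,\mathbb E_t[(v^\top r)(v^\top x)].\tag{11}
$$

The second moments of $v^\top x$ and $\xi^\top u$ are $1/d$ and $1/\ell$. Hence $t^2\phi^2+t\chi^2+\psi^2\le C\ell\,b(t)$. Substituting $t=\tau z$ and using $z\ge1$ proves (10). □

## B Proof of Theorem 1

By continuity of (3), we may move to a nearby triple with $R,\sigma>0$ and shrink $\delta$. Passing to a subsequence, we may assume that the risk is bounded on $\mathcal K_\delta$. Since $D=o(\ell^{1/4})$, parameters satisfying (6) exist.

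**Rigidity of the responses.** Apply Lemma 2 with $j=2$ to (10). Since $\psi(0)=\mathbb E\,r^\top x=O(1)$, we obtain

$$
\phi'(0)=O(\tau^{-1}),\qquad \chi'(0)=O(\tau^{-1/2}),\qquad
\psi(\tau z)/\tau=\psi'(0)z+o(1).\tag{12}
$$

The last estimate is uniform on each fixed interval $[1,T]$.

**What the responses measure.** Set

$$
e_1=Wx,\quad e_2=(W^\top W-\alpha I)x,\quad e_3=(WW^\top-(1+\alpha)I)Wx,
$$
$$
u_1=W^\top u,\qquad u_2=(WW^\top-I)u.
$$

Write $\simeq$ for equality up to $o(1)$ in $L^2$. The squared norms of $x,u,u_1$ tend to $1$, and those of $e_1,e_2$ tend to $\alpha$. The scalars $u^\top e_1,u^\top e_3,u^\top u_2,x^\top e_2,x^\top u_1$ tend to zero. These elementary Gaussian limits hold in every $L^p$. By (7),

$$\Sigma^{\pm1/2}=I+(\sigma^{\pm1}-1)uu^\top+o(1).$$

Put $Z=\Sigma^{-1/2}W$ and $H=ZZ^\top-\Sigma^{-1}$. Integration by parts in the term $\Sigma^{1/2}W$ of (8) gives

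$$
\mathbb E\,\partial_{ib}F=d\,\mathbb E\,Z_{ib}F,\qquad \mathbb E\,\mathcal D_{ij}F=d\,\mathbb E\,H_{ij}F.
$$

Each $H_{ii}$ is a bounded multiple of a centred, normalised chi-square variable, so $\max_i|H_{ii}|\to0$ in every $L^p$. The preceding limits imply

$$
Zx\simeq e_1,\quad Z^\top Zx\simeq e_2+\alpha x,\quad
\operatorname{off}(H)u\simeq u_2/\sigma,\quad \operatorname{off}(H)Zx\simeq e_3+\alpha e_1.
$$

We also have $d^{-1}\operatorname{tr}\Sigma^{-1}\to\alpha$ and
$$\partial_j^xH_{ij}=(\Sigma^{-1})_{ij}(Zx)_j+(\Sigma^{-1})_{jj}(Zx)_i.$$

Differentiate the responses using (9), average over $\xi$, and integrate by parts. Up to $o(1)$, this yields

$$
\begin{aligned}
\phi(0)&=\frac1\ell\sum_i\mathbb E\,\partial_i^x\omega_i=\frac1\alpha\,\mathbb E\,\omega^\top e_1,\\
\phi'(0)&=\frac1{\ell^2}\sum_{i\ne j}\mathbb E\,\mathcal D_{ij}\partial_j^x\omega_i
=\frac d{\ell^2}\sum_{i\ne j}\mathbb E\,\omega_i\big[dH_{ij}(Zx)_j-\partial_j^xH_{ij}\big]
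=\frac1{\alpha^2}\,\mathbb E\,\omega^\top e_3,\\
\chi'(0)&=\frac1\ell\sum_{i\ne j}\mathbb E\,u_j\mathcal D_{ij}\omega_i=\frac1{\alpha\sigma}\,\mathbb E\,\omega^\top u_2,\\
\psi'(0)&=\frac1{\ell d}\sum_{j,b}\mathbb E\,\partial_{jb}\partial_j^xr_b=\frac1\alpha\,\mathbb E\,r^\top e_2.
\end{aligned}\tag{13}
$$

Define the effective step $\eta=\phi(0)$. It is bounded by (2) and (13).

**Relevance uses the same step.** Integrate by parts in $u$ under the unrestricted prior, and use both identities in (9):

$$
\begin{aligned}
\mathbb E\,\omega^\top u
&=\frac1\ell\sum_iE\Big\langle\sqrt Q\,\mathcal D_{iq}\omega_i+\mu\sum_{j\ne i}u_j\mathcal D_{ij}\omega_i\Big\rangle_S\\
&=\sqrt Q\,\eta+(\mu-Q)\chi'(0)-\frac Q\alpha\,\mathbb E\,\omega^\top\operatorname{diag}(H)u.
\end{aligned}
$$

The last two terms vanish in the limit. Together with (12) and (13), this gives

$$
\big(\mathbb E\,\omega^\top e_1,\ \mathbb E\,\omega^\top u,\ \mathbb E\,\omega^\top e_3,\ \mathbb E\,\omega^\top u_2\big)
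=(\alpha\eta,\ \sqrt Q\,\eta,\ 0,\ 0)+o(1).\tag{14}
$$

Let $\Pi$ project onto the span of the $v_a$. This is a uniformly random subspace of dimension $o(d)$, independent of $x,W,u$ given its dimension. Thus $\Pi e\simeq0$ for $e\in\{x,e_2,u_1\}$. Since $V\beta$ is bounded in $L^2$, for these vectors $\mathbb E\,r^\top e=\mathbb E\,\omega^\top Ye+o(1)$. From (8),

$$Yx\simeq e_1+\sqrt Q\,u,\qquad Ye_2\simeq e_3+e_1,\qquad Yu_1\simeq u_2+\sigma u.$$

Consequently,

$$
\big(\mathbb E\,r^\top x,\ \mathbb E\,r^\top e_2,\ \mathbb E\,r^\top u_1\big)
=\big((\alpha+Q)\eta,\ \alpha\eta,\ \sigma\sqrt Q\,\eta\big)+o(1).\tag{15}
$$

In particular, $\psi'(0)=\eta+o(1)$.

**Redundancy is paid in full.** Mecke's formula, (11), and (12) give, for every fixed $T$,

$$
\mathbb E\|V^\top r\|^2\ge\frac1d\int\psi^2dm
\ge\alpha R\int_1^T\frac{\psi(\tau z)^2}{\tau^2}z^{-4}dz
=\alpha R\eta^2(1-1/T)+o(1).
$$

Letting $T\to\infty$ and using $\|V\|\le1+o(1)$ gives $\mathbb E\|\Pi r\|^2\ge\alpha R\eta^2-o(1)$.

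**Assembling the risk.** The vectors $x,e_2,u_1$ are asymptotically orthogonal in $L^2$, as are $e_1,u$. The correlations (15) are unchanged in the limit when $r$ is replaced by $(I-\Pi)r$. Bessel's inequality and the bound on $\Pi r$ give

$$
\mathbb E\|r\|^2\ge\eta^2\big[(\alpha+Q)^2+\alpha+\sigma^2Q+\alpha R\big]-o(1),\qquad
\mathbb E\|\omega\|^2\ge\eta^2(\alpha+Q)-o(1).
$$

By (2), the supremum of the risk is therefore at least

$$
1+\rho-2(\alpha+Q)\eta+\eta^2\big[(\alpha+Q)^2+\alpha(1+R+\rho)+Q(\sigma^2+\rho)\big]-o(1).
$$

Minimising over $\eta$ gives (3). □

## C Proof of Theorem 2

**A Chebyshev filter.** For odd $N$, let $F_N$ be the polynomial of degree $(N-1)/2$ defined by $F_N(\sin^2\vartheta)=\sin(N\vartheta)/(N\sin\vartheta)$. Its $j$th coefficient has absolute value $\prod_{i\le j}(N^2-(2i-1)^2)/(2j+1)!$. Hence

$$
F_N(z)^2\le\min\{1,(N^2z)^{-1}\}\quad(0\le z\le1),\qquad
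|F_N(z)-1|\le e^{N\sqrt{|z|}}-1\quad(z\in\mathbb R).\tag{16}
$$

The triple-angle formula gives $F_{3N}=F_N\,(1-\frac43N^2zF_N^2)$.

Bounded redundancy implies $\|K\|=O(\sqrt\ell)$. Write $X=K^{1/2}W$. Outside probability $e^{-c\ell}$, we have $\|W\|^2\le C_0$ and therefore $\|G\|\le\bar\Lambda:=C\sqrt\ell$. For the explicit polynomials below, the exceptional event is negligible as in Appendix A.2.

**Part (i).** Use tokens $(x_i,y_i,0)$, with query label zero. Every layer attends to the demonstrations, with scores equal to inner products of the current features.

In layer $l=0,\ldots,L-1$, take as value the current token multiplied by $-4\cdot9^l/(3\bar\Lambda)$. Put $F(\lambda)=F_{3^L}(\lambda/\bar\Lambda)$. By the triple-angle identity, these layers produce

$$\tilde X=F(G)X,\qquad \tilde y=F(G)y,\qquad \tilde x=F(X^\top X)x.$$

Next use layers $j=0,1,\ldots$ with values $(0,-y_i,b_jy_i)$, where $y_i$ is the current label slot. The query's last coordinate accumulates $\sum_jb_j\tilde x^\top\tilde X^\top(I-\tilde X\tilde X^\top)^j\tilde y$. For any polynomial $P$, a further $\deg P+1$ layers therefore compute

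$$x^\top X^\top p(G)y,\qquad p(\lambda)=F(\lambda)^3P(\lambda F(\lambda)^2).$$

Let $\nu$ be the expected spectral measure of $X^\top X$ at the vector $x$. It is a probability measure with mean $\mathbb E\|Xx\|^2=\alpha+(1+1/d)\mathcal Q$. The risk is

$$\rho+\int\big[(1-\lambda p)^2+\rho\lambda p^2\big]d\nu,$$

and the Bayes risk corresponds to $p=(\lambda+\rho)^{-1}$.

For a large constant $A$, choose $L$ with $A\le\bar\Lambda/9^L<9A$. Choose $P$ with $|(\lambda+\rho)P(\lambda)-1|\le1/A$ on $[0,9A]$. By (16), $\lambda F^2\le9A$ on $[0,\bar\Lambda]$, and the integrand there is bounded by an absolute constant.

The range $\lambda>T$ thus contributes $O(1/T)$. On $[0,T]$, (16) shows that $p\to(\lambda+\rho)^{-1}$ uniformly as $A\to\infty$. Choose $T$ and then $A$. Both $A$ and $P$ are independent of $\ell$, so the depth is $\frac14\log_3\ell+O(1)$. □

**Part (ii).** Put $\Omega=K-kk^\top$, with eigenvalues $a_i$. Rotate $x$ onto the first coordinate and take a Schur complement. Since $\|x\|\to1$,

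$$\mathcal L_{\rm B}=\rho+\mathbb E(1+\Theta)^{-1}+o(1),\qquad \Theta=g^\top(ZZ^\top+\rho I)^{-1}g.$$

Here $g\sim\mathcal N(k,\Omega/d)$, and $Z$ has $d-1$ independent $\mathcal N(0,\Omega/d)$ columns, independent of $g$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Theta=O(\|\Omega\|/d)=o(1)$.

Let $\bar s=d^{-1}\mathbb E\operatorname{tr}\rho(Z^\top Z+\rho I)^{-1}$, which is bounded away from zero by Jensen's inequality. In an eigenbasis of $\Omega$, the rows of $Z$ are independent and have the form $\sqrt{a_i}\,w_i^\top$. The expected resolvent is diagonal by sign symmetry, and

$$
(ZZ^\top+\rho I)^{-1}_{ii}=\big[\rho+a_i\,w_i^\top\rho(Z_{-i}^\top Z_{-i}+\rho I)^{-1}w_i\big]^{-1}.
$$

The quadratic form is $\bar s+o(1)$ in probability, uniformly in $i$ and $S$. Indeed, its matrix has norm at most one, and changing a row changes the trace by at most one, so both the form and the normalised trace concentrate. The expected diagonal entries are thus $(\rho+\bar sa_i)^{-1}+o(1)$.

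Since $ZZ^\top$ and $Z^\top Z$ have the same nonzero eigenvalues, we obtain

$$
\frac1{\bar s}=1+\frac1d\sum_i\frac{a_i}{\rho+\bar sa_i}+o(1),\qquad
1+\mathbb E\Theta=\frac1{\bar s}+k^\top(\rho I+\bar s\Omega)^{-1}k+o(1).
$$

By Jensen's inequality, the normalised sum is at least $\alpha/(\rho+(1+\mathcal R)\bar s)-o(1)$. The last quadratic form is at least $\mathcal Q^2/(\rho\mathcal Q+\bar s\,k^\top\Omega k)$, read as zero if $k=0$. As $\ell\to\infty$ and then $\delta\downarrow0$, the first bound forces $\bar s\le s+o(1)$. The second then gives the upper bound $\mathcal V_\infty$.

For equality, choose a spectrum of trace $\ell$ with one eigenvalue $\sigma^2+Q$ and all others in $\{0,1+R\}$, apart from one bounded remainder. By the Schur–Horn theorem, some unit-diagonal $K$ has this spectrum. Take $k$ to be $\sqrt Q$ times a unit eigenvector for the first eigenvalue. Both Jensen bounds are then asymptotically tight.

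Finally, $\mathcal V_\infty<\mathcal V_1$ follows from $s<1$ and $\alpha/a+Q/b\ge(\alpha+Q)^2/(\alpha a+Qb)$. □

## D Proof of Theorem 3

### D.1 Walks at independence

View $X$ as the edge weights of a complete bipartite graph on rows and columns. Define a vector $h_m$ by summing, at each starting vertex, over self-avoiding walks of length $m$ that end at a column $b$. A walk contributes the product of its edge weights times $x_b$. Thus $h_0=x$ and $h_1=Xx$.

At $S=I$, distinct $h_m$ of equal parity are orthogonal in $L^2$. Counting walks gives $\mathbb E\|h_m\|^2\to\alpha^{\lceil m/2\rceil}$. With $h_{-1}=0$, we also have

$$
Xh_{2j}\simeq h_{2j+1}+h_{2j-1},\qquad X^\top h_{2j+1}\simeq h_{2j+2}+\alpha h_{2j}.\tag{17}
$$

To check (17), note that multiplying $h_m$ prepends an edge to each walk. A new vertex produces $h_{m+1}$. Backtracking produces a squared entry; replacing it by $1/d$ and summing over the old starting vertex gives the second term.

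What remains consists of centred squares and walks that close a longer cycle. There are $O(\ell^{m+1})$ such terms across all coordinates, each of variance $O(\ell^{-m-2})$. Within a coordinate, each is orthogonal to all but $O(1)$ others. Their total squared $L^2$ norm is therefore $O(1/\ell)$.

Put $c_j=\mathbb E\,\omega^\top h_{2j+1}$. If the risk is bounded, (2), (17), and Bessel's inequality give

$$
\mathcal L_f(I)\ge\rho+(1-c_0)^2+\sum_{j=1}^n\alpha^{-j}\big[(c_{j-1}+c_j)^2+\rho c_{j-1}^2\big]-o(1).\tag{18}
$$

When $c_n=0$, the minimum of this quadratic is $\rho+s_n$. This follows by eliminating $c_{n-1},\ldots,c_0$ in turn, using

$$\min_c\big[(1-c)^2+c^2(s_j+\rho)/\alpha\big]=s_{j+1}.$$

The minimum is attained asymptotically by $\omega=\sum_{j<n}c_j\alpha^{-j-1}h_{2j+1}$. By (17) and Gaussian hypercontractivity, such vectors are, up to $\simeq$, exactly the vectors $p(G)Xx$ with fixed $p$ of degree below $n$. This justifies the description of (5). For part (i), it remains to prove $c_n\to0$.

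### D.2 The lower bound

**Removing the background spikes.** Use Appendix A with

$$Q=0,\qquad \sigma=1,\qquad 0<R\le\delta/2,\qquad \tau=\ell^{1/(4n+2)}.$$

Since $D=o(\tau^n)$, we have $\tau D^2=o(\sqrt\ell)$, so (6) can be met.

Let $a(R)$ be the coefficient of $t^n$ in $\phi$. Cumulants of a Poisson sum are linear in its intensity, so $a$ is a polynomial of degree at most $D$. Lemmas 4 and 2, the latter with $j=n+1$, give

$$R\,a(R)^2\le C\tau^{-2n}\quad\text{on }[0,\delta/2].$$

Markov's inequality states that $\max_{[0,T]}|p'|\le2(\deg p)^2T^{-1}\max_{[0,T]}|p|$. Applied to $R\,a(R)^2$ at zero, it gives

$$
a(0)^2\le CD^2\tau^{-2n}\longrightarrow0.\tag{19}
$$

**Identifying the coefficient.** For $S\in\mathcal I_\delta$ with $S\succeq I/2$ and fixed $j$,

$$
\sum_i\sum_{|\gamma|=2j+2}\langle\partial^\gamma\omega_i\rangle_S^2\le C_jd^{2j+2},\tag{20}
$$

where $\gamma$ is a multi-index. To see this, split the features into an i.i.d. part of variance $1/(2d)$ and an independent Gaussian. Apply Parseval's identity to the first part and Jensen's inequality to the second.

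Define the path sums

$$
P_j(S)=\ell^{-j-1}\sum_{i_0,\ldots,i_j\text{ distinct}}
\langle\mathcal D_{i_0i_1}\cdots\mathcal D_{i_{j-1}i_j}\mathcal D_{i_jq}\,\omega_{i_0}\rangle_S.
$$

Expanding the operators gives $O(\ell^{2j+2})$ derivatives, each repeated $O(1)$ times, with prefactor $(\ell d)^{-j-1}$. Cauchy–Schwarz and (20) give $P_j(S)=O(1)$. They also show that **any such sum with bounded weights and one fewer free index is $O(\ell^{-1/2})$**.

In particular, repeated column indices can be discarded. Integration by parts then gives

$$P_n(I)=\alpha^{-n-1}c_n+o(1).$$

At $R=0$, the kernel $S_t$ has context block $I+t\operatorname{off}(\xi\xi^\top)$. Expanding with (9) and averaging the signs gives

$$
a(0)=\ell^{-n-1}\sum_{i,i',\Gamma}\frac1{\Gamma!}\langle\mathcal D^\Gamma\mathcal D_{i'q}\omega_i\rangle_I.\tag{21}
$$

Here $\Gamma$ ranges over loopless multigraphs with $n$ edges such that $\Gamma+ii'$ has all degrees even; the marked edge $ii'$ may be a loop. The operator $\mathcal D^\Gamma$ is the product over edges, and $\Gamma!$ is the product of the factorials of their multiplicities.

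Compare (21) with the coefficient of $t^n$ in

$$\sum_{j=0}^nt^j\,E\,P_j(S_t).\tag{22}$$

That coefficient sums the same derivatives over decompositions of $\Gamma$ into a path from $i$ to $i'$ and an even multigraph $\Gamma'$, with weight $1/\Gamma'!$.

The graph $\Gamma+ii'$ touches at most $n+1$ vertices. If it touches exactly $n+1$, it is a disjoint union of cycles. The decomposition is then unique and $\Gamma!=\Gamma'!$, so the weights agree. All other terms have fewer free indices. The coefficient of $t^n$ in (22) is therefore $a(0)+o(1)$.

For $0\le t\le\Lambda$, we have $S_t\in\mathcal I_\delta$ and $S_t\succeq I/2$. Thus each polynomial $E\,P_j(S_t)$ is bounded on $[0,\Lambda]$. By repeated use of Markov's inequality, its coefficient of any fixed order $m\ge1$ is $O((D^2/\Lambda)^m)=o(1)$.

It follows that $a(0)=P_n(I)+o(1)$. Now (19) gives $c_n\to0$, and (18) proves part (i). □

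### D.3 The matching predictor

Let $p$ be a fixed polynomial of degree at most $n$ with limiting independence risk $\rho+s_{n+1}$. Choose an odd $N\asymp\ell^{\theta_n}$, and take $\bar\Lambda,C_0$ from Appendix C. Define

$$
\widehat R=\frac{\operatorname{tr}G^2}{\ell}-1-\alpha,\qquad
\kappa=F_N\Big(\frac{\widehat R}{1+\delta}\Big),\qquad
\tilde p(\lambda)=p(\lambda)F_N(\lambda/\bar\Lambda)^{2n}.
$$

The predictor is

$$f=\kappa\,x^\top X^\top\tilde p(G)y.$$

It has degree $O(N)$. The filter limits the damage from each outlier, and the gate $\kappa$ shrinks the prediction when it detects redundancy.

**The filter.** By (16), $|\tilde p|\le C(\bar\Lambda/N^2)^n\le CN$ on $[0,\bar\Lambda]$. On the event $\|W\|^2\le C_0$, the ordered eigenvalues satisfy $\lambda_i(G)\le C_0\lambda_i(K)$. If $\lambda_i(G)>2C_0$, then $\lambda_i(K)>2$, and so $\lambda_i(G)\le2C_0(\lambda_i(K)-1)$.

The squares of these large eigenvalues therefore sum to at most $4C_0^2\ell\mathcal R$. On the remaining eigenvalues, $\tilde p$ is bounded. Since the query is independent, the risk conditional on $X$ is at most

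$$C+C\kappa^2(1+N^2\mathcal R).\tag{23}$$

**The gate.** Put $\Delta=|\widehat R-\mathcal R|$. The normalised Schatten norm $U=(\ell^{-1}\operatorname{tr}G^2)^{1/4}$ is Lipschitz in the standard Gaussian matrix $\sqrt d\,W$, with constant

$$\ell^{-1/4}\sqrt{\|K\|/d}=O(\ell^{-1/2}).$$

Also, $\mathbb EU^4=1+\alpha+\mathcal R+O(1/d)$. Gaussian concentration shows that $\widehat R>1+\delta$ has probability $e^{-c\ell}$, which is negligible. Off this event, $\sqrt\ell\,\Delta$ has uniformly sub-Gaussian tails.

For $0\le\widehat R\le1+\delta$, the first bound in (16) gives $\kappa^2(1+N^2\mathcal R)\le2+\delta+N^2\Delta$. For $\widehat R<0$, both $\mathcal R$ and $|\widehat R|$ are at most $\Delta$, and the second bound applies. In either case,

$$\kappa^2(1+N^2\mathcal R)\le Ce^{3N\sqrt\Delta}.$$

Because $N^2=o(\sqrt\ell)$, the right side has bounded expectation, uniformly on $\mathcal I_\delta$. With (23), this proves stability.

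Finally, take $S=I$. Off the negligible events, (16) and the same tail bound give $\kappa\to1$ in every $L^p$ and $\|\tilde p(G)-p(G)\|\to0$. Hence $\mathcal L_f(I)\to\rho+s_{n+1}$. □
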